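# Density estimation under the general i.i.d. assumption: the exact effect of repeated patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Nouretdinov, Vovk, Vyugin and Gammerman showed that density estimation under the general i.i.d. assumption is impossible when no pattern is repeated: some distribution that makes the test label deterministic fits the data as well as any other. They asked whether this remains true when training patterns may repeat. We determine, up to an absolute constant, how much worse such a distribution may have to fit. The answer depends on the randomness level $\delta$ of the data, the number $q$ of labels, and the number $k$ of patterns observed with conflicting labels, but not on the sample size. For two labels the loss is of order $1+\min\{k,\sqrt{k\ln(8/\delta)}\}$. As $q$ grows, the exponent of $k$ rises from $1/2$ to $3/4$. The bound holds for every data set with a new test pattern, and it is attained for every $k$, $q$ and $\delta$.

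## 1 Introduction

A learner receives a training set
$$\Pi=((x_1,y_1),\dots,(x_l,y_l))$$
and a test pattern $x_{l+1}$. All $l+1$ examples are drawn independently from one unknown distribution $P$ on $\mathbf Z=\mathbf X\times\mathbf Y$, about which nothing else is assumed. *Pattern recognition* asks for the label $y_{l+1}$. *Density estimation* asks for its conditional distribution $P(\cdot\mid x_{l+1})$.

Nouretdinov, Vovk, Vyugin and Gammerman [8] measure the fit of a distribution $R$ to the data by the randomness level $d_R$, a universal p-value, and put $d_{\rm iid}=\sup_R d_R$. Their main result ([8], Theorem 7) concerns $\mathbf Y=\{0,1\}$. It says that, if $x_1,\dots,x_{l+1}$ are all different, some $R$ satisfies
$$R(1\mid x_{l+1})\in\{0,1\},\qquad d_R(\Pi,x_{l+1})\ge d_{\rm iid}(\Pi,x_{l+1})/c,\tag{1}$$
where $c$ is a constant. So a deterministic test label cannot be rejected without rejecting the i.i.d. assumption itself. The first open problem of [8] is to extend this to arbitrary training sets, assuming only that the test pattern is new.

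This paper settles that problem, for any number $q\ge2$ of labels. Call a pattern *ambiguous* if it occurs in the data with at least two different labels. Suppose there are at most $k$ ambiguous patterns and $d_{\rm iid}=\delta$. We show that the right-hand side of (1) has to be divided by
$$\Lambda_q(k,\delta):=1+\sqrt{kL}\;B_q(k/L),\qquad L:=\min\{k,\ln(8/\delta)\},\tag{2}$$
where $\Lambda_q(0,\delta):=1$ and
$$B_q(\kappa):=\max_{j=1,2,\dots}\ \min\left\{\frac{\kappa}{(j!)^2},\ \frac{q^{j-1}}{j!}\right\}^{1/(2j)},\qquad \kappa\ge1.\tag{3}$$
This loss always suffices (Theorem 2), and it cannot be reduced by more than a constant factor for any $k$, $q$ or $\delta$ (Theorem 4). The following special cases are read off from (3).

| Case | Order of $\Lambda_q(k,\delta)-1$ |
|---|---|
| $q=2$ | $\sqrt{kL}$ |
| $k/L$ large enough in terms of $q$ | $\sqrt{kL\,q/\ln q}$ |
| $q\ge k/L$ | $k^{3/4}L^{1/4}$ |
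| $\delta\le 8e^{-k}$ | $k$ |

For $q\asymp k^s$, with $s>0$ and $\delta$ fixed, the exponent of $k$ is $\frac12+\max_j\min\{1,s(j-1)\}/(2j)$. For example, it equals $2/3$ for all $s\in[1/2,2/3]$.

Work since [8] has mostly used the language of confidence intervals. Vovk, Gammerman and Shafer ([11], Proposition 5.1) and Barber ([2], Theorem 1) treat distributions under which patterns do not repeat. Barber shows that a valid interval for $P(1\mid x_{l+1})$ must then cover $y_{l+1}$ as well; see [1, 5, 7] for related results.

The closest earlier work allowing repetitions is by Lee and Barber [6]. They bound the expected length of valid intervals in terms of the effective support size $M$ of the unknown distribution of patterns. They also found that short intervals can exist when $l\ll M\ll l^2$, although the test pattern is then usually new. The discovery that repetitions of other patterns can help is therefore theirs. What is new here is the exact order of the significance level down to which repetitions can exclude a deterministic label, for an individual data set and any number of labels. Section 4 states the corresponding extension of Barber's theorem to arbitrary distributions.

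**Remark 1** *The idea of making labels deterministic at random comes from [8]. Poisson sampling, independent perturbation of cells, and statistics that count coincidences are standard in testing discrete distributions; see [6, 9, 10]. The main additional device here is to alter the frequencies of patterns together with their labels.*

## 2 Mathematical background

We work in the setting of [8], Section 2, but with $\mathbf Y=\{0,\dots,q-1\}$. The pattern space $\mathbf X$ is a finite set of strings. Its listing and the number $q$ are given to all algorithms, and no constant depends on $\mathbf X$, $q$ or $l$. We write $n=l+1$ and $\omega=(\Pi,(x_n,y_n))\in\mathbf Z^n$. The marginal probability of a pattern is $R(x)$, and writing $R(y\mid x)$ presupposes $R(x)>0$.

A *statistical test* is a $[0,1]$-valued function $t_Q(\omega\mid w)$ of a distribution $Q$ on $\mathbf Z^n$, a sequence $\omega$ and a condition $w$, such that $Q\{\omega:t_Q(\omega\mid w)\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$. Among the tests that are semicomputable from above there is one, $d$, that is smallest up to a constant factor. Omitting $w$ means using a fixed null condition. We abbreviate $t_{P^n}$ to $t_P$ and set
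$$d_P(\Pi,x_n\mid w):=\max_y d_P(\Pi,(x_n,y)\mid w),\qquad d_{\rm iid}:=\sup_P d_P .$$

We use three standard facts.

- (Levin's theorem; see [8].) If $T(\omega\mid w)$ is semicomputable from above and $P^n\{T\le\alpha\}\le\alpha$ for all $P,w,\alpha$, then $d_{\rm iid}\le cT$ for a constant $c$.
- The supremum of $d_R$ over $R$ in a given face of the probability simplex is semicomputable from above, by effective compactness.
- $d_R(\omega\mid w)=0$ when $R^n\{\omega\}=0$, since $\min\{1,|\mathbf Z|^nQ\{\omega\}\}$ is a test.

Let $\Omega$ be the set of $\omega\in\mathbf Z^n$ in which $x_n$ is not ambiguous. Let $k(\omega)$ be the number of ambiguous patterns in $\omega$, and put $\Omega_k:=\{\omega\in\Omega:k(\omega)\le k\}$. Finally, put
$$L_\delta:=\ln(8/\delta),\qquad H(k,L):=\sqrt{kL}\,B_q(k/L)\quad(0<L\le k).$$
By (3), $1\le B_q\le\sqrt q$. The function $H$ is nondecreasing in each argument and homogeneous of degree 1, and $H(k,k)=k$. Hence $\Lambda_q(k,\delta)$ is nonincreasing in $\delta$, and replacing $\delta$ by $\delta/c$, $c\ge1$, multiplies it by at most $1+\ln c$.

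## 3 Density estimation

We state the negative result for each possible test label separately. If pattern recognition cannot exclude a label at level $\delta$, then density estimation cannot exclude, at a level of order $\delta/\Lambda_q$, that this label is certain.

**Theorem 2** *There is a constant $c>0$ with the following property. Let $k\ge0$ be an integer, $\omega\in\Omega_k$, and $\delta:=d_{\rm iid}(\omega\mid k)>0$. Then some distribution $R$ on $\mathbf Z$ satisfies*
$$R(y_n\mid x_n)=1,\qquad d_R(\omega\mid k)\ge\frac{\delta}{c\,\Lambda_q(k,\delta)}.$$
*The same holds with unconditional randomness levels throughout, provided $d_{\rm iid}(\omega)\ge8e^{-k}$.*

The test pattern may occur in the training set, as long as it always has the label $y_n$ there. This hypothesis cannot be weakened, since otherwise $R(y_n\mid x_n)=1$ forces $d_R(\omega\mid k)=0$.

**Proof sketch** We perturb a distribution that fits the data, at random, so that the test label becomes deterministic with probability about $\epsilon$. The loss is $1/\epsilon$ for the largest $\epsilon$ at which the perturbation goes unnoticed.

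To see where (3) comes from, suppose that each of $k$ patterns is expected to occur about once and has a uniformly distributed label. Give a fraction $\epsilon B$ of the patterns a single label, and make these patterns $B$ times rarer. The change of frequencies goes unnoticed if $\epsilon B\lesssim1/\sqrt{kL}$. The expected number of patterns seen $j$ times, always with one label, grows by about $k\epsilon B^{1-j}/j!$. This goes unnoticed if it is at most of order 1, or at most of order $\sqrt{kq^{1-j}/(j!\,L)}$. The least $B$ that works for all $j$ is (3). The full proof is in Appendix A.

Choosing the label $y_n$ that maximizes $d_{\rm iid}(\omega\mid k)$ gives the direct extension of (1).

**Corollary 3** *Let $\Pi$ have at most $k$ ambiguous patterns, let $x_{l+1}$ not occur in $\Pi$, and let $\delta:=d_{\rm iid}(\Pi,x_{l+1}\mid k)>0$. Then there is $R$ such that $R(\cdot\mid x_{l+1})$ is a point mass and*
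$$d_R(\Pi,x_{l+1}\mid k)\ge\frac{\delta}{c\,\Lambda_q(k,\delta)}.$$

The case $k=0$ already contains Theorem 7 of [8], since a fixed condition affects only the constant. Repetitions that do not produce conflicting labels cost nothing.

The next theorem is the matching positive result. It holds even if $k$ counts all repeated patterns, and even if $R$ need only favour one label strongly.

**Theorem 4** *There is a constant $c>0$ with the following property. For all $k\ge1$, $q\ge2$ and $\delta\in(0,1]$ there are a pattern space $\mathbf X$, a training set $\Pi$ with at most $k$ repeated patterns, and a test pattern $x_{l+1}$ not occurring in $\Pi$, such that $d_{\rm iid}(\Pi,x_{l+1})\ge\delta/c$ and, for all $R$,*
$$\max_yR(y\mid x_{l+1})>\frac34\ \Longrightarrow\ d_R(\Pi,x_{l+1})\le\frac{c\,\delta}{\Lambda_q(k,\delta)}.$$
*Both inequalities also hold conditionally on $k$.*

The proof is in Appendix B. By Corollary 3, these data sets have $d_{\rm iid}(\Pi,x_{l+1}\mid k)$ of order exactly $\delta$. So the loss (2) is optimal in all three parameters at once.

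**Remark 5** *Take $q=2$ and $\delta=1$ in Theorem 4. At every significance level between $c/\sqrt k$ and $1/c$, the set of unrejected values of $P(1\mid x_{l+1})$ is non-empty and lies in $[1/4,3/4]$. Thus the extension of (1) sought in [8] is false with a constant loss, and Corollary 3 is its correct form.*

## 4 Regression

For $\mathbf Y=\{0,1\}$, the probability $P(1\mid x)$ is the regression function. In this section $\mathbf X$ may be any standard Borel space. A measurable rule $C(\Pi,x_n)\subseteq[0,1]$ is a *$(1-\alpha)$-confidence estimator* if $R^n\{R(1\mid x_n)\notin C(\Pi,x_n)\}\le\alpha$ for every $R$.

**Corollary 6** *Let $C$ be a $(1-\alpha)$-confidence estimator, $P$ any distribution, and*
$$\delta:=P^n\{\omega\in\Omega_k:\ y_n\notin C(\Pi,x_n)\}>0.$$
*Then, with $0^0=1$,*
$$\delta\le\frac{(k+1)^{k+1}}{k^k}\,\alpha\qquad\text{and}\qquad\delta\le10^4\,\Lambda_2(k,\delta)\,\alpha .$$

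**Proof** Let $A$ be the event defining $\delta$. If $R(y_n\mid x_n)=1$, then $R(1\mid x_n)=y_n$. Hence $R^n\{\omega\in A:R(y_n\mid x_n)=1\}\le\alpha$ for every $R$. For finitely supported $P$, the two bounds now follow from Lemma 7 and inequality (9) in Appendix A.

Since $\delta/\Lambda_2(k,\delta)$ is increasing, each bound says that $P^n(A)$ is at most a number depending only on $k$ and $\alpha$. For general $P$ we use the sample–resample argument (see [1]). The empirical distribution $P_N$ of $N$ draws from $P$ satisfies $|\mathbf E P_N^n(A)-P^n(A)|\le n^2/N$. Apply the bounds to $P_N$ and let $N\to\infty$. ∎

If the distribution of patterns has no atoms, then $\Omega_0$ has probability one, and the first bound with $k=0$ is Barber's Theorem 1 for non-randomized rules. The second bound is optimal in order. To see this, take the set $A$ of Lemma 11, and let $C=(1/4,3/4)$ on $A$ and $C=[0,1]$ elsewhere.

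## 5 Open problems

- Our constants are large, so for moderate $k$ the first bound of Corollary 6 is the useful one. What are the best constants?
- Can the condition $k$ be removed from Theorem 2 when $d_{\rm iid}(\omega)<8e^{-k}$?
- What is the loss if the marginal distribution of patterns is known? Lemma 7 still applies, but the proof of Lemma 8 changes the marginal.
- When the test pattern is itself ambiguous, one should ask for the attainable accuracy on an individual data set. This is the second open problem of [8], and we have not addressed it.

## 6 Conclusion

Under the general i.i.d. assumption:

- Repeated training patterns help to exclude a deterministic label at a new pattern only if their labels conflict.
- With $k$ such patterns, the largest possible gain in significance over rejecting the i.i.d. assumption itself is $\Lambda_q(k,\delta)$, up to an absolute constant.

## Appendix A. Proof of Theorem 2

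Throughout, $0^0=1$ and $[\cdot]$ denotes an indicator. For $A\subseteq\Omega$ define
$$\gamma(A):=\sup_R R^n\{\omega\in A: R(y_n\mid x_n)=1\}.$$
The theorem will follow from two lower bounds on $\gamma(A)$. The first applies the construction of [8] to a random fraction of the patterns.

**Lemma 7** *Let $\mathbf X_0\subseteq\mathbf X$ and $A\subseteq\Omega$. Suppose that in every $\omega\in A$ we have $x_n\in\mathbf X_0$ and at most $k$ patterns of $\mathbf X_0$ are ambiguous. Then, for every $P$,*
$$P^n(A)\le\frac{(k+1)^{k+1}}{k^k}\,\gamma(A)\le e(k+1)\gamma(A).$$

**Proof** Let $\epsilon=1/(k+1)$. Form a random $R$ with the same marginal as $P$: independently for each $x\in\mathbf X_0$, with probability $\epsilon$, replace $P(\cdot\mid x)$ by the point mass at a label drawn from $P(\cdot\mid x)$.

Fix $\omega\in A$ with $P^n\{\omega\}>0$. The expectation of $[x_n\text{ is altered}]\,R^n\{\omega\}/P^n\{\omega\}$ is a product over the patterns of $\mathbf X_0$ that occur in $\omega$:

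- an ambiguous pattern contributes $1-\epsilon$;
- a pattern $x\ne x_n$ occurring $m\ge1$ times, always with label $y$, contributes $1-\epsilon+\epsilon P(y\mid x)^{1-m}\ge1$;
- the pattern $x_n$, occurring $m\ge1$ times, contributes $\epsilon P(y_n\mid x_n)^{1-m}\ge\epsilon$.

If $x_n$ is altered and $R^n\{\omega\}>0$, then $R(y_n\mid x_n)=1$. Summing over $\omega$ gives $\gamma(A)\ge\epsilon(1-\epsilon)^kP^n(A)$. ∎

**Lemma 8** *Let $A\subseteq\Omega$, $\delta\in(0,1]$, and let $k\ge L_\delta$ be real. If some $P$ satisfies $P^n(A)\ge\delta$ and $P^n\{k(\omega)\le k\}\ge\delta$, then*
$$\delta\le10^4\,H(k,L_\delta)\,\gamma(A).$$

Its proof uses two auxiliary lemmas. In the first, the bound $1/(1-p)$ is a special case of Theorem 1 in [4]. We include a short proof.

**Lemma 9** *Let $\mathbf Z_0\subseteq\mathbf Z$ and $p=P(\mathbf Z_0)$. Consider the vector of counts of the elements $z\in\mathbf Z_0$ in $n$ draws from $P$. The probability that it equals a given vector with sum $s$ is at most $(1-\min\{p,s/n\})^{-1}$ times the corresponding probability for independent Poisson counts with means $nP\{z\}$. In particular, the two laws are within total variation distance $p$.*

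**Proof** For $s\le n$ the ratio of the two probabilities is
$$r(p)=(1-p)^{n-s}e^{np}\prod_{i=0}^{s-1}(1-i/n).$$
For $p<1$ let $f(u)=\ln\frac{1-u}{1-p}$. This function decreases, vanishes at $p$, and has $\int_0^pf=-\ln(1-p)-p$. Therefore
$$\ln r(p)=\sum_{i=0}^{s-1}f(i/n)-n\int_0^pf\le f(0)=-\ln(1-p).$$
As a function of $p$, $r$ is largest at $p=s/n$, which gives the other bound. ∎

The second lemma describes the perturbation at one pattern. A *monomial* is a function $\xi^N=\prod_y\xi_y^{N_y}$ of a vector of counts $N=(N_y)_{y\in\mathbf Y}$, where $\xi\in[0,\infty)^{\mathbf Y}$. It is *pure* if exactly one $\xi_y$ is non-zero.

**Lemma 10** *Let $\kappa\ge1$ and $B=B_q(\kappa)$. Let $N_y$ be independent Poisson variables with means $\lambda_y$, and put*
$$\lambda=\sum_y\lambda_y>0,\qquad a=\lambda-\max_y\lambda_y,\qquad v=\min\{a,1\}\min\{\lambda,1\}.$$
*With probability at least $v/7$, two or more of the $N_y$ are positive. Moreover, there is a finite positive combination $\Phi$ of monomials such that:*

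*(a) if $N_y>0$ for exactly one $y$, and $\lambda_y>0$ for this $y$, then the pure monomials contribute at least 1 to $\Phi(N)$;*

*(b) $\Phi=\Phi'+\Phi''$, where $\Phi',\Phi''\ge0$ and*
$$\mathbf E\Phi'\le18B,\qquad\operatorname{Var}\Phi'\le441B^2v,\qquad\mathbf E\Phi''\le Bv/\sqrt\kappa .$$

**Proof** Split the labels into two groups by adding them one at a time to the group with the smaller total mean. The two totals differ by at most $\max_y\lambda_y$. So the smaller is at least $a/2$, and the larger is at least $\lambda/2$. Both groups are observed with probability at least $(1-e^{-1/2})^2v\ge v/7$.

*Definition of $\Phi$.* Let $y^*$ maximize $\lambda_y$, and put $S=\sum_yN_y$, $M=S-N_{y^*}$ and $\bar\lambda=\min\{\lambda,1\}$. From now on $y$ ranges over the labels other than $y^*$ with $\lambda_y>0$; there are none if $a=0$. Put
$$g=\max\Big\{a/\bar\lambda,\sqrt{a/\bar\lambda}\Big\},\qquad h_y=\min\Big\{1,\ 2Bg\max\Big\{\frac{\lambda_y}a,\frac1q\Big\}\Big\},\qquad h=\sum_yh_y\le4Bg,$$
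and
$$\Phi=2\cdot0^M+[a\le1]\,2^M+[\lambda\le1]\,h\,2^S+\sum_yh_y^{1-N_y}\,0^{S-N_y}.$$
The first term and the terms of the last sum are multiples of pure monomials. Since $h_y\le1$, (a) holds.

Define
$$U_\mu(i)=0^i+[\mu\le1]2^i,\qquad I=[M\ge1,\,S\ge2],\qquad J_{y,i}=h_y^{1-i}[N_y=S=i].$$
Separating the cases $S=0$, $S=1$ and $S\ge2$ in the last sum of $\Phi$ gives, almost surely,
$$\Phi=U_a(M)+hU_\lambda(S)+(1-I)+\sum_y\sum_{i\ge2}J_{y,i}.\tag{4}$$

*The first three terms.* Evaluate $U_\mu$ at a Poisson variable with mean $\mu$. If $\mu>1$, its first two moments equal $e^{-\mu}$. If $\mu\le1$, its mean is $e^\mu+e^{-\mu}\le3.1$, and
$$\operatorname{Var}U_\mu\le\mathbf E(U_\mu-2)^2=e^{3\mu}-4e^\mu+4-e^{-\mu}\le13\mu^2.$$
The last step holds because the power series starts at $\mu^2$, has non-negative coefficients, and is below 13 at $\mu=1$.

Thus $U_a(M)$ has mean at most $3.1$ and variance at most $13\min\{a,1\}^2\le13v$.

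The term $hU_\lambda(S)$ has mean at most $12.4B$ and variance at most $208B^2v$. For $\lambda\le1$ this follows from $g=\sqrt{a/\lambda}\le1$. For $\lambda>1$ it follows from $g=\max\{a,\sqrt a\}\le\lambda$ and $g^2e^{-\lambda}\le\min\{a,1\}$.

Finally, $\mathbf EI\le\min\{1,\mathbf EM,\mathbf EM(S-1)\}=\min\{1,a,a\lambda\}=v$, so $\operatorname{Var}I\le v$.

*The last term.* If $h_y<1$, then $\lambda_y/h_y\le\bar\lambda/(2B)$ and $\lambda_y/h_y^2\le q\bar\lambda/(4B^2)$. The event $N_y=S=i$ has probability $e^{-\lambda}\lambda_y^i/i!$, and $e^{-\lambda}a\bar\lambda\le v$. Hence, for $i\ge2$,
$$\sum_{y:h_y<1}\mathbf EJ_{y,i}\le\frac{v\,(2B)^{1-i}}{i!},\qquad\sum_{y:h_y<1}\mathbf EJ_{y,i}^2\le\frac{v}{i!}\Big(\frac q{4B^2}\Big)^{i-1}.\tag{5}$$
Let $\Phi''$ be the sum of the $J_{y,i}$ with $h_y<1$ and $\kappa\le(i!)^2B^{2i}$. For such $i$ the first bound in (5) is at most $2^{1-i}Bv/\sqrt\kappa$. Summing gives the bound on $\mathbf E\Phi''$.

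Let $J$ be the sum of the remaining $J_{y,i}$; their supports are disjoint. Those with $h_y=1$ add up to at most $I$. For the others, (3) gives $q^{i-1}\le i!\,B^{2i}$, so the second bound in (5) is at most $4^{1-i}B^2v$. Thus $\mathbf EJ^2\le v+B^2v/3\le\frac43B^2v$.

By (4), $\Phi'=\Phi-\Phi''$ has mean at most $(3.1+12.4+1+\sqrt{4/3})B\le18B$. Its standard deviation is at most $(\sqrt{13}+\sqrt{208}+1+\sqrt{4/3})B\sqrt v\le21B\sqrt v$. ∎

**Proof of Lemma 8** Write $L=L_\delta$, $\kappa=k/L$, $B=B_q(\kappa)$, $\gamma=\gamma(A)$, and
$$\epsilon=\frac1{210\,B\sqrt{kL}}.$$
We ignore patterns and sequences of $P$-probability zero. Let $\mathbf X_0$ be any set of patterns of probability at most $1/2$. We claim that
$$P^n\{\omega\in A:x_n\in\mathbf X_0\}\le\delta/4+9\gamma/\epsilon.\tag{6}$$

Below, $x$ ranges over $\mathbf X_0$, and $N_x$ is the vector of label counts at $x$. The symbols $\mathbf E$ and $\operatorname{Var}$ refer to independent Poisson counts with means $nP\{(x,y)\}$. By Lemma 9, an event determined by the $N_x$ has $P^n$-probability at most twice its Poisson probability. Let $v_x$ and $\Phi_x$ be given by Lemma 10.

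*Step 1: a bound on $V:=\sum_xv_x$.* Let $k_0$ be the number of ambiguous patterns in $\mathbf X_0$. By Markov's inequality and the first assertion of Lemma 10,
$$\delta\le2e^k\,\mathbf Ee^{-k_0}\le2\exp\big(k-(1-e^{-1})V/7\big)\le2e^{k-V/12}.$$
So $V\le12(k+L)\le24k$. By Lemma 10(b),
$$\epsilon\mathbf E\Phi_x'\le\frac1{2L},\qquad\sum_x\operatorname{Var}(\epsilon\Phi'_x)\le\frac1{4L},\qquad\sum_x\epsilon\mathbf E\Phi_x''\le\frac14.\tag{7}$$

*Step 2: reweighting.* Choose a monomial $\xi_x$ for each $x\in\mathbf X_0$. Multiply $P\{(x,y)\}$ by $\xi_{x,y}$, leaving $P$ unchanged outside $\mathbf X_0$. Write the resulting measure as $\sigma R$, where $\sigma\ge0$ and $R$ is a probability distribution. If $\xi_{x_n}$ is pure and $(\sigma R)^n\{\omega\}>0$, then $R(y_n\mid x_n)=1$. Therefore
$$\sum_{\omega\in A:\,x_n\in\mathbf X_0}P^n\{\omega\}\,[\xi_{x_n}\text{ is pure}]\prod_x\xi_x^{N_x}\le\gamma\sigma^n\le\gamma e^{n(\sigma-1)}=\gamma\prod_x\mathbf E\,\xi_x^{N_x}.$$
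Add these inequalities with the positive coefficients obtained by expanding $\prod_x(1+\epsilon\Phi_x)$. Since $x_n$ is not ambiguous, Lemma 10(a) yields
$$\epsilon\sum_{\omega\in A:\,x_n\in\mathbf X_0}P^n\{\omega\}\prod_{x\ne x_n}(1+\epsilon\Phi_x(N_x))\le\gamma\prod_x(1+\epsilon\mathbf E\Phi_x).\tag{8}$$

*Step 3: concentration.* Let $W_x=\ln(1+\min\{\epsilon\Phi_x',1\})$. For $u\ge0$ and $0\le m\le1/2$,
$$\ln(1+\min\{u,1\})\ge\ln(1+m)+\frac{u-m}{1+m}-(u-m)^2 .$$
Indeed, Taylor's formula for $\ln(1+u)$ loses at most $(u-m)^2/2$, and the truncation loses at most $(u-1)_+/2\le(u-m)^2/4$. Taking $u=\epsilon\Phi'_x$ and $m=\epsilon\mathbf E\Phi'_x$, and using (7), we get
$$\sum_x\mathbf EW_x\ge\sum_x\ln(1+\epsilon\mathbf E\Phi'_x)-\frac14\ge\sum_x\ln(1+\epsilon\mathbf E\Phi_x)-\frac12 .$$

We use Bernstein's inequality ([3], Section 2.7): a sum of independent centred variables, each at most $b$, with total variance at most $s^2$, exceeds 1 with probability at most $\exp(-1/(2s^2+2b/3))$. Here $\mathbf EW_x-W_x\le1/(2L)$. Also $\sum_x\operatorname{Var}W_x\le1/(4L)$, because $W_x$ is a 1-Lipschitz function of $\epsilon\Phi_x'$. So
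$$\sum_xW_x\ge\sum_x\ln(1+\epsilon\mathbf E\Phi_x)-\frac32$$
outside an event of Poisson probability at most $e^{-L}$, and hence of $P^n$-probability at most $\delta/4$.

Outside this event, $W_{x_n}\le\ln2$ and $2e^{3/2}<9$ give
$$\prod_{x\ne x_n}(1+\epsilon\Phi_x(N_x))\ge\frac19\prod_x(1+\epsilon\mathbf E\Phi_x).$$
Together with (8), this proves (6).

*Step 4: covering $\mathbf X$.* List the patterns in any order. Split the list into its longest initial segment of probability at most $1/2$, the next pattern, and the rest. The rest has probability below $1/2$. Apply (6) to the first and third parts, and Lemma 7 with $k=0$ to the single pattern. This gives
$$\delta\le\delta/2+18\gamma/\epsilon+\gamma.$$
So $\delta\le(2+7560\,H(k,L))\gamma\le10^4H(k,L)\gamma$. ∎

**Proof of Theorem 2** Let $f_k(\delta)=\delta/(10^4\Lambda_q(k,\delta))$ and $f_k(0)=0$. This function is computable, continuous and strictly increasing. For every $A\subseteq\Omega_k$ and every $P$,
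$$\gamma(A)\ge f_k(P^n(A)).\tag{9}$$
With $\delta=P^n(A)>0$, this follows from Lemma 8 if $L_\delta\le k$. Otherwise $\Lambda_q(k,\delta)=k+1$, and it follows from Lemma 7.

Define
$$\tau(\omega)=\sup\{d_R(\omega\mid k):R(y_n\mid x_n)=1\}.$$
Distributions with $R(x_n)=0$ have $d_R(\omega\mid k)=0$. So $\tau$ is a supremum over a face of the simplex, and it is semicomputable from above. Put
$$T(\omega\mid k)=f_k^{-1}\big(\min\{\tau(\omega),f_k(1)\}\big)\ \text{ on }\Omega_k,\qquad T=1\ \text{ elsewhere}.\tag{10}$$

For $\alpha<1$, the event $T\le\alpha$ is $A=\{\omega\in\Omega_k:\tau(\omega)\le f_k(\alpha)\}$. Since $d$ is a test, $\gamma(A)\le f_k(\alpha)$. By (9), $P^n(A)\le\alpha$ for every $P$. Levin's theorem now gives $\delta=d_{\rm iid}(\omega\mid k)\le c_1T(\omega\mid k)$ with a constant $c_1\ge1$. So, on $\Omega_k$,
$$\tau(\omega)\ge f_k(\delta/c_1)\ge\frac{f_k(\delta)}{c_1(1+\ln c_1)}.$$
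Any $R$ attaining at least half of the supremum $\tau(\omega)$ proves the first statement.

For the second statement, define $\tau$ using unconditional levels. Let
$$f_k^*(\delta)=\frac{\delta}{10^4H(\max\{k,L_\delta\},L_\delta)},\qquad f_k^*(0)=0.$$
This function is strictly increasing in $\delta$ and nonincreasing in $k$. Define $T^*$ as in (10), with $\Omega$ in place of $\Omega_k$ and $f^*_{k(\omega)}$ in place of $f_k$.

Fix $P$ and $\alpha\in(0,1)$, and let $k_1$ be the least integer with $P^n\{k(\omega)\le k_1\}>\alpha$. Then
$$\{T^*\le\alpha\}\subseteq\{k(\omega)<k_1\}\cup A,\qquad A:=\{\omega\in\Omega:\tau(\omega)\le f^*_{k_1}(\alpha)\},$$
and $\gamma(A)\le f^*_{k_1}(\alpha)$. Suppose $P^n(A)>\alpha$. Then Lemma 8 applies with some $\delta'>\alpha$ and with $\max\{k_1,L_{\delta'}\}$ in place of $k$. It gives $\gamma(A)\ge f^*_{k_1}(\delta')$, a contradiction.

Hence $P^n\{T^*\le\alpha\}\le2\alpha$, and Levin's theorem applies to $\min\{1,2T^*\}$. As before, for $\omega\in\Omega_k$ and $\delta=d_{\rm iid}(\omega)$ we obtain $\tau(\omega)\ge f_k^*(\delta)/c_2$ with a constant $c_2$. If $\delta\ge8e^{-k}$, then $L_\delta\le k$, and so $f_k^*(\delta)\ge f_k(\delta)$. ∎

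## Appendix B. Proof of Theorem 4

Let $D_R=\{x:\max_yR\{(x,y)\}\ge\frac34R(x)\}$. The theorem reduces to the following statement, which does not involve computability.

**Lemma 11** *There are absolute constants $\delta_0\in(0,1)$ and $C$ with the following property. For all $k\ge1$, $q\ge2$ and $0<\delta\le\delta_0$ there are $\mathbf X$, $l$, $P$ and $A\subseteq\mathbf Z^l\times\mathbf X$ such that:*

*(i) in every element of $A$ the test pattern is new and at most $k$ patterns are repeated;*

*(ii) $P^{l+1}\{(\Pi,x_{l+1})\in A\}\ge\delta$;*

*(iii) $R^{l+1}\{(\Pi,x_{l+1})\in A,\ x_{l+1}\in D_R\}\le C\delta/\Lambda_q(k,\delta)$ for every $R$.*

We build $A$ from a function of one count that penalizes $j$-fold coincidences. Here $\mathbf E_\mu$ refers to a Poisson variable $N$ with mean $\mu$.

**Lemma 12** *Let $j\ge2$ be an integer, $0<u\le1$ and $0<\theta\le1/2$. There are $m\in[u/2,u]$, a positive function $\psi(N)$, and a function $g\ge0$ on $[0,\infty)$ with $g(u)=0$, such that:*

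*(a) $\mathbf E_\mu\psi=\exp(-g(\mu u/m))$ for all $\mu\ge0$;*

*(b) $\mathbf E_m(N\psi)=m$, $\ \mathbf E_m([N=0]\psi)\ge e^{-u}$, and $\mathbf E_m\psi^2\le\exp(14\theta^2u^j/j!)$;*

*(c) if $j=2$, $u=1$ and $v\le4/5$, then $g(v)\ge\theta/800$;*

*(d) if $3u/2\le\beta\le1$ and $v\ge3\beta/4$, then $g(v)\ge\theta v(\beta/2)^{j-1}/(800\,j!)$.*

**Proof** Let $\phi(N)=(1-\theta)^{(N-j+1)_+}$ and $G(v)=\mathbf E_v\phi$. Let $\pi_v$ be the distribution with density $\phi/G(v)$ with respect to the Poisson law with mean $v$. Since $G'(v)=\mathbf E_v(\phi(N+1)-\phi(N))$, we have
$$\rho(v):=-G'(v)/G(v)=\theta\,\pi_v\{N\ge j-1\}\le\tfrac12 .$$
The mean of $\pi_u$ is $m:=u(1-\rho(u))$. Let $\psi$ be the density of $\pi_u$ with respect to the Poisson law with mean $m$:
$$\psi(N)=e^{m-u}(u/m)^N\phi(N)/G(u).$$
Summing the Poisson series gives (a) with $g(v)=\int_u^v(\rho(t)-\rho(u))\,dt$. In particular, $g(u)=g'(u)=0$.

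Differentiating $\rho$, we obtain
$$g''(v)=\frac\theta v\operatorname{Cov}_{\pi_v}(N,[N\ge j-1])=\frac\theta v\sum_{i'<j-1\le i}(i-i')\,\pi_v\{i\}\,\pi_v\{i'\}\ge\frac{\theta e^{-2v}v^{j-2}}{(j-2)!}.$$
In the last step we kept only the term $i=j-1$, $i'=0$, and used $G\le1$. So $g$ is convex and non-negative. In case (c), $g(v)\ge\theta e^{-2}/50$.

In case (d), put $b=3\beta/4$. Since $u\le2\beta/3$,
$$g(b)\ge\int_{2\beta/3}^{b}(b-t)g''(t)\,dt\ge\frac{\beta^2}{288}\cdot\frac{\theta e^{-2}(2\beta/3)^{j-2}}{(j-2)!}.$$
Convexity gives $g(v)\ge g(b)\,v/b$, and (d) follows because $108e^2<800$.

The first two claims of (b) are immediate from the definition of $\psi$. For the third, $\phi$ is nonincreasing and $u^2/m\ge u$, so
$$\mathbf E_m\psi^2=e^{(u-m)^2/m}\,\frac{\mathbf E_{u^2/m}\phi^2}{G(u)^2}\le e^{2u\rho(u)^2}\Big(1+\frac{\operatorname{Var}_u\phi}{G(u)^2}\Big).$$
Monotonicity of $\phi$ also gives $\rho(u)\le\theta\,\mathbf E_u[N\ge j-1]\le\theta u^{j-1}/(j-1)!$. Hence $2u\rho(u)^2\le4\theta^2u^j/j!$. Finally, $G(u)\ge2/e$ and
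$$\operatorname{Var}_u\phi\le\theta^2\,\mathbf E_u(N-j+1)_+^2\le\frac{\theta^2u^j}{j!}\,\mathbf E_u(N+1)^2\le\frac{5\theta^2u^j}{j!},$$
where we used $(j+i)!\ge j!\,i!$. These bounds give the third claim. ∎

**Proof of Lemma 11**

*Parameters.* Let $L=\min\{k,L_\delta\}$, $\kappa=k/L$, $B=B_q(\kappa)$ and $\theta_1=1/(10\sqrt\kappa)$.

- If $B<3$, set $j=2$, $\beta=3/4$ and $\theta_2=\theta_1$.
- If $B\ge3$, let $j$ attain the maximum in (3), so that $j\ge2$. Set $\beta=2/B$ and $\theta_2=\theta_1j!\,B^j=\frac1{10}\min\{1,\sqrt{j!\,q^{j-1}/\kappa}\}$.

In both cases $\theta_2\le1/10$ and, using $B\le\sqrt q$,
$$\frac3{2q}\le\beta\le\frac34,\qquad\beta B\le3,\qquad\theta_2^2\le\theta_1^2\,j!\,q^{j-1},\qquad\frac{\theta_2(\beta/2)^{j-1}}{j!}\ge\frac{\theta_1B}{16}.\tag{11}$$
Let $(m_1,\psi_1,g_1)$ and $(m_2,\psi_2,g_2)$ be given by Lemma 12 with parameters $(2,1,\theta_1)$ and $(j,1/q,\theta_2)$ respectively.

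Put $K=100(8/\delta)^{1/4}$ and $p=60\delta K$. Since $pK$ is a constant multiple of $\sqrt\delta$, we can choose $\delta_0$ so that $pK\le1/250$. Then $\delta\le p\le10^{-4}$.

*Construction.* The training set consists of three blocks, of sizes
$$n_1=\lceil km_1/p\rceil,\qquad n_2=\lceil kqm_2/p\rceil,\qquad n_3=\lceil1/p\rceil .$$
The space $\mathbf X$ consists of $k$ *active* patterns and at least $l^2/\delta$ *idle* ones. Order it with the idle patterns first. Let $P\{(x,y)\}=p/(kq)$ for every active $x$ and every $y$. Spread the remaining mass evenly over the idle patterns, all with label 0.

For active $x$, let $N_x$ count the occurrences of $x$ in block 1, and let $N_{x,y}$ count the occurrences of $(x,y)$ in block 2. Let $S_1$ and $S_2$ be the respective totals. Define
$$\Psi=\prod_x\psi_1(N_x)\prod_{x,y}\psi_2(N_{x,y}),\qquad\chi=\frac\Psi K\,[\Psi\le K,\ S_1\le n_1/2,\ S_2\le n_2/2]\in[0,1].$$
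Block 3 serves as a source of randomization. Let $A_0$ be the event that both of the following hold:

- the test pattern is active and new;
- the least pattern in block 3 occurs there only once, at a position at most $n_3\chi$.

Let $A$ be the part of $A_0$ where no idle pattern is repeated. Then (i) holds.

*Proof of (ii).* Let $Q$ be the law of independent Poisson counts $N_x$ and $N_{x,y}$ with means $m_1$ and $m_2$. By Lemma 12(a), $\Psi Q$ is a product probability measure. By Lemma 12(b) and (11),
$$\mathbf E_Q\Psi^2\le\exp(7k\theta_1^2+14k\theta_1^2)=e^{0.21L}\le K/100 .$$

Fix an active $x$, and let $F_x$ be the event that $x$ is absent from blocks 1 and 2. Under $\Psi Q$, this event has probability at least $e^{-2}$. By Markov's inequality under $\Psi Q$, the event $\Psi>K$ has probability at most $1/100$, and each event $S_i>n_i/2$ has probability at most $2p$. Hence
$$\mathbf E_Q(\chi\,[F_x])\ge(e^{-2}-0.01-4p)/K\ge0.12/K .$$
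Under $P$, the counts in each of the two blocks are within total variation distance $2p$ of their law under $Q$. One $p$ comes from Lemma 9. The other comes from rounding $n_i$, which raises the sum of the Poisson means by less than $p$. So $\mathbf E_P(\chi\,[F_x])\ge0.12/K-4p$.

Some idle pattern is repeated in $\Pi$ with probability at most $\delta$. Therefore block 3 avoids $x$ and has a unique least element with probability at least $(1-p)^{n_3}-p^{n_3}-\delta\ge1/3$. Given this, the position of that element is uniform, so it is at most $n_3\chi$ with probability at least $\chi-p$. Summing over the active test patterns, the probability of $A_0$ is at least
$$\frac p3\Big(\frac{0.12}K-5p\Big)\ge\frac p{30K}=2\delta .$$
Passing from $A_0$ to $A$ loses at most $\delta$.

*Proof of (iii).* Fix $R$. By symmetry, each position in block 3 holds the unique least pattern with probability at most $1/n_3$. So, given the first two blocks, the requirement on block 3 holds with probability at most $\chi$.

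Since $\chi$ vanishes unless $S_i\le n_i/2$ for both $i$, Lemma 9 and Lemma 12(a) give
$$\mathbf E_R\chi\le\frac4K\exp\Big(-\sum_xg_1\Big(\frac{n_1R(x)}{m_1}\Big)-\sum_{x,y}g_2\Big(\frac{n_2R\{(x,y)\}}{qm_2}\Big)\Big).$$
All summands are non-negative. Let $x\in D_R$ be active, and put $r_x=kR(x)/p$.

- If $r_x<\beta$, the argument of $g_1$ is at most $(1+2p)r_x\le4/5$. By Lemma 12(c) and (11), this term is at least $\theta_1/800\ge\theta_1Br_x/2400$.
- If $r_x\ge\beta$, the argument of $g_2$ at the most probable label is at least $3r_x/4\ge3\beta/4$. By Lemma 12(d) and (11), this term is at least $3\theta_1Br_x/51200$.

Let $r$ be the sum of $r_x$ over the active $x\in D_R$. The test pattern is one of these with probability $pr/k$, independently of $\Pi$. So the probability in (iii) is at most
$$\frac{pr}k\cdot\frac4K\exp\Big(-\frac{\theta_1Br}{20000}\Big)\le\frac{80000\,p}{K\,k\,\theta_1B}=\frac{4.8\cdot10^7\,\delta}{B\sqrt{kL}}.$$
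Since $B\sqrt{kL}\ge\Lambda_q(k,\delta)/2$, this proves (iii). ∎

**Proof of Theorem 4** Apply Lemma 11 with $\delta'=\delta_0\delta$. Number the patterns, and let the string $s$ encode $A$ in terms of these numbers. Give the $i$th pattern the name $\langle s,i\rangle$. A single algorithm then recovers $A$ from the listing of $\mathbf X$.

Define a test $t$ as follows. For a distribution $Q$ on $\mathbf Z^n$, let $R$ be the law of its last coordinate. Suppose that the listing of $\mathbf X$ encodes a set $A$ in the above way, that $(\Pi,x_n)\in A$, and that $\max_yR\{(x_n,y)\}>\frac34R(x_n)$. Then put
$$t_Q(\omega)=Q\{\omega':(\Pi',x_n')\in A,\ x'_n\in D_R\}.$$
In all other cases put $t_Q(\omega)=1$.

This is a valid test, because the first case occurs only inside the event whose probability is displayed. It is semicomputable from above, because that case is an effectively open condition on $Q$, while $x\in D_R$ is an effectively closed one. So $d_Q(\omega\mid w)\le c_1t_Q(\omega)$ for all $w$, with a constant $c_1$. Now (iii) and $\Lambda_q(k,\delta')\ge\Lambda_q(k,\delta)$ give the required upper bound on $d_R$ for every element of $A$.

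The events $d_P(\Pi,x_n)\le\delta'/3$ and $d_P(\Pi,x_n\mid k)\le\delta'/3$ each have $P^n$-probability at most $\delta'/3$. By (ii), some element of $A$ lies outside both. It has all the stated properties. ∎

## Appendix C. Specific form of Theorem 2

The unspecified constant in Theorem 2 comes only from the universal test. Without it we have the following counterpart of Lemma 14 in [8].

**Theorem 13** *For every $k\ge0$ and every statistical test $t$ there is a function $T:\mathbf Z^n\to[0,1]$ such that $P^n\{T\le\alpha\}\le\alpha$ for all $P$ and $\alpha$, and*
$$\sup_{R:\,R(y_n\mid x_n)=1}t_R(\omega)\ge\frac{T(\omega)}{10^4\,\Lambda_q(k,T(\omega))}$$
*for all $\omega\in\Omega_k$ with $T(\omega)>0$.*

**Proof** Define $T$ by (10), with $t$ in place of $d$. The proof of its validity used only (9) and the validity of the test. ∎

In particular, let the test pattern be new and let $\Pi$ have at most $k$ ambiguous patterns. Suppose a test based on $(\Pi,x_{l+1})$ rejects, at level $\delta/(10^4\Lambda_q(k,\delta))$, every distribution with a deterministic test label. Then $\max_yT(\Pi,(x_{l+1},y))\le\delta$, so the i.i.d. assumption itself is rejected at level $\delta$. By Lemma 11, the first of these two levels cannot be raised by more than a constant factor.
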